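# A Square-Root Law for Auto-Suggestive Delusions in Universal Predictors That Sample Their Own Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive model that acts by sampling from itself may mistake its own actions for evidence about the world. Feedback from the environment has been proposed as a cure for these *auto-suggestive delusions*. We study this cure for Solomonoff's universal predictor on finite alphabets, measuring delusion by the KL divergence of the next-observation forecast, capped at one per round. For every universal prior, every pre-training history $z$ of $n$ rounds and every computable stochastic environment $\mu$, the expected delusion over $T$ self-sampled rounds is $O\big(\sqrt{T(K(\mu\mid z)+\log(n+T+1))}\big)$, where $K$ is Kolmogorov complexity. The square root is sharp over the class of universal semimeasures: a computable weighting of the rounds always gives finite total delusion if and only if it is square-summable. Delusions also recur for priors defined by universal machines. Against a fair coin, the unnormalised forecasts of *every* such prior fail to converge with positive probability. For some such priors, the normalised forecasts fail with probability close to one.

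## 1 Introduction

The simplest way to turn a predictive model into an agent is to sample each action from the model and append it to the context. The model then reads that action as if someone else had taken it, perhaps someone with private information. Ortega et al. (2021) showed that this produces false beliefs about the environment.

Douglas et al. (2024) argue that the problem is structural, so that a better predictor does not avoid it, and that training on the model's own interactions removes it. Their argument fixes the simulated policy and refits the model exactly to the data this policy generates. A model that keeps learning while it acts is in a different position. Its beliefs determine its actions, and its actions count as evidence for its beliefs. Real observations must compete with this loop, and they can lose (Example 3.1).

We ask how the competition ends for an ideal predictor. The standard idealisation is Solomonoff induction, which has finite total error on any computable source (Solomonoff, 1978). That theorem does not apply here. The predictor's own sampling rule is not computable, so the source of its data lies outside its hypothesis class.

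We show that feedback wins on average, at a square-root rate. The reason is that a universal prior can be approximated from below. It therefore contains a hypothesis that runs *its own earlier approximations* in the true environment, and this hypothesis limits how deluded it can be. We also show that the cure is incomplete.

### 1.1 Contributions

- We prove a square-root bound on the capped delusion of every universal predictor that samples its own actions, in every computable stochastic environment and after any pre-training (Theorem 3.4). The bound degrades continuously if an arbitrary rule overrides each action with a small probability.
- We find the exact summability threshold over the class of universal semimeasures (Corollary 3.5 and Theorem 4.1). In particular, the exponent $1/2$ is optimal for this class.
- We prove that Solomonoff's convergence theorem fails under self-sampling. It fails for the unnormalised forecasts of every universal mixture, and for the normalised forecasts of some (Theorem 4.2).

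## 2 Related Work

### 2.1 Delusions and re-training

Ortega et al. (2021) remove delusions by treating actions as interventions. We study a model that goes on conditioning on them. Douglas et al. (2024) propose re-training as a remedy for both delusion and *predictor-policy incoherence*. The policy-improvement side of re-training has been developed by Karwowski and Douglas (2026), Russo (2026) and Brun and Sun (2026). Our results concern the delusion side.

### 2.2 Universal prediction with actions in the context

The closest work is Wyeth and Hutter (2025), who apply the universal distribution to the joint history of actions and observations. They note that the resulting learning problem is unrealisable, and treat the actions as adversarial. Using Lattimore et al. (2011), they show that the normalised predictor learns *deterministic* environments, and they list the stochastic case as open. Bauwens and Kuznetsov (2026) give quantitative bounds for bits fixed by a computable pattern. We treat stochastic environments under the actions the predictor itself samples, for which we know of no earlier bound.

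Another approach restores realisability by enlarging the model of computation (Fallenstein et al., 2015; Meulemans et al., 2025). We use the ordinary universal prior.

### 2.3 Constructions against universal priors

Building a semimeasure in response to the enumeration of a universal one is a standard method (Muchnik et al., 2012), as are finite-injury arguments. The idea of withholding mass at places that cannot be identified effectively comes from Hutter and Muchnik (2007), who obtain non-convergence on an individual random sequence. Our lower bounds need failure with positive probability, under a law that itself depends on the prior.

## 3 Characterising Delusion Under Feedback

### 3.1 Feedback is not always enough

We start with a repeated version of the stock trader of Douglas et al. (2024).

**Example 3.1 (Stubborn trader).** In each round a trader picks an action in $\{0,1,2\}$ and observes a profit ($1$) or a loss ($0$). The outcome is a fair coin, whatever the action. We call this environment the *fair market*.

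A Bayesian predictor gives equal weight to two hypotheses:

- The *insider* always plays $0$ and profits with probability $2/3$.
- The *novice* plays uniformly at random and profits with probability $1/2$.

The novice hypothesis describes the market correctly. However, playing $0$ multiplies its odds by $1/3$, and the observation multiplies them by at most $3/2$. As long as the simulated trader plays $0$, these odds at least halve in each round, so the probabilities of deviating are summable. With positive probability the trader plays $0$ forever, and its forecast of profit tends to $2/3$.

### 3.2 Agents simulated by universal predictors

Fix finite sets of actions and observations. Histories are alternating strings $a_1e_1a_2e_2\cdots$. We write $x_t=a_1e_1\cdots a_t$ for the history just before the $t$-th observation. An *environment* is a kernel $\mu(e\mid x_t)$, and it is *computable* if these probabilities are uniformly computable. This includes all finite partially observed decision processes with rational parameters.

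**Definition 3.2.** A *semimeasure* is a non-negative function $F$ on histories with $F(\varnothing)\le1$ and $F(x)\ge\sum_bF(xb)$. It is *enumerable* if it is a computable increasing limit of rational semimeasures. An enumerable semimeasure $M$ is *universal* if, for each enumerable semimeasure $F$, there is $c>0$ with $M\ge cF$.

A *universal mixture* is a sum $\sum_ic_iF_i$ over an effective list of all enumerable semimeasures, with positive lower semicomputable weights of sum at most one. Universal mixtures are universal. Apart from their value at the empty string, they are exactly the priors defined by universal monotone machines (Wood et al., 2013).

We write
$$\bar F(b\mid x)=\frac{F(xb)}{\sum_{b'}F(xb')}$$
for the normalised forecast. Pre-training means conditioning on a history $z$ of $n$ complete rounds. This history is arbitrary, and may come from experts with hidden information. The *simulated agent* then draws its actions from $\bar M(\cdot\mid zx)$, where $x$ is the interaction so far, while $\mu$ supplies the observations.

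**Definition 3.3.** The *delusion* in round $t$ is
$$\lambda_t=\min\Big\{1,\ D_{KL}\big(\mu(\cdot\mid x_t)\,\big\|\,\bar M(\cdot\mid zx_t)\big)\Big\}.$$

This is a capped version of the next-observation measure used in the Padlock experiment of Douglas et al. (2024). Divergences are in nats. The delusion bounds the squared total variation error of the forecast.

### 3.3 A square-root bound

Let $K$ denote prefix complexity. For a vector $w=(w_1,\dots,w_T)$, we write $K(\mu,w,\gamma\mid z)$ for the length of a shortest prefix-free program that, given $z$, outputs $T$, $\gamma$ and algorithms for $\mu$ and $w$.

**Theorem 3.4.** *For every universal $M$ there is a constant $c_M$ with the following property. Let $z$ be any history of $n$ rounds, $\mu$ a computable environment, $w$ a vector of $T$ non-negative computable reals, and $\gamma\in[0,1)$ a rational. Let actions follow any policy, computable or not, with $\pi(a\mid x)\ge(1-\gamma)\bar M(a\mid zx)$ for all $a,x$. Then*
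$$\mathbb E\sum_{t=1}^Tw_t\lambda_t\le\|w\|_2\sqrt{2\Big(k\ln2+c_M+T\ln\tfrac1{1-\gamma}\Big)},\qquad k=K(n)+K(\mu,w,\gamma\mid z).$$
*The same holds if $\lambda_t$ is defined using the unnormalised forecast $M(zx_te)/M(zx_t)$.*

The proof is in Appendix A. The simulated agent is the case $\gamma=0$, and taking $w_t=1$ gives the bound in the abstract.

The case $\gamma>0$ covers mild goal-conditioning. Suppose the success variable $R$ has probability $1-\gamma+\gamma r(e)$ after the next observation $e$, where $r(e)\in[0,1]$. Conditioning the action on $R=1$ multiplies each action probability by at least $1-\gamma$. The long-run average expected delusion is therefore at most $\sqrt{2\ln(1/(1-\gamma))}$.

**Corollary 3.5.** *Consider the simulated agent of any universal $M$, after any pre-training, in any computable environment. For every computable sequence $w_t\ge0$ with $\sum_tw_t^2<\infty$,*
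$$\mathbb E\sum_{t=1}^\infty w_t\lambda_t<\infty.$$
*In particular, $\sum_{t\le T}\lambda_t=o(\sqrt T\log T)$ almost surely.*

## 4 Persistence of Delusions

Under a fixed computable policy, Solomonoff's theorem gives $\mathbb E\sum_t\lambda_t<\infty$. We now show that the loss caused by self-sampling is real. Both theorems concern the simulated agent in the fair market, with no pre-training.

**Theorem 4.1.** *Let $w_t\ge0$ be computable with $\sum_tw_t^2=\infty$, and let $\delta>0$. There is a universal semimeasure for which $\sum_tw_t\lambda_t=\infty$ with probability at least $1-\delta$.*

Together with Corollary 3.5, this makes square-summability the exact condition for a computable weighting to give finite delusion for all universal priors and computable environments. Taking $w_t=(t\ln(t+1))^{-1/2}$ gives a prior whose cumulative delusion is not $O(\sqrt T/\log T)$, with probability at least $1-\delta$.

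The proof, in Appendix C, also explains the exponent. The prior withholds mass from the outcome "loss" at some histories, and releases it once enough simulated play has passed through them. Along a trajectory, the amount of past play behaves like a random walk reflected at zero. Delusions occur at the visits to zero, and there are about $\sqrt T$ of these in $T$ steps.

The prior in Theorem 4.1 need not be a mixture. For mixtures we prove non-convergence.

**Theorem 4.2.**

*(a) For every $\delta>0$ there is a universal mixture $M$ such that, with probability at least $1-\delta$, we have $\bar M(1\mid x_t)\ge3/5$ for infinitely many $t$.*

*(b) For every universal mixture $M$ there is $\eta>0$ such that, with probability at least $\eta$, we have $M(x_t0)+M(x_t1)\le(1-\eta)M(x_t)$ for infinitely many $t$. On this event the unnormalised forecasts do not converge to $(\frac12,\frac12)$.*

The proof is in Appendix D.

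## 5 Discussion

For a universal predictor that samples its own actions, feedback makes the average delusion vanish. It does not restore the finite total error that the same predictor has when it watches a computable agent.

### 5.1 Limitations and future work

Universal predictors are not computable, and we make no claim about trained networks. Our bounds concern capped forecast errors for the actions actually taken. They say nothing about untried actions or optimal reward. Theorem 3.4 does not cover greedy decoding or full-strength goal-conditioning.

We have not determined the best rate for mixtures alone, or whether the dependence on $k$ is optimal. We also do not know whether normalised forecasts converge under self-sampling for some universal mixture.

### 5.2 Pre-training and oversight

Douglas et al. (2024) suggest learning the structure of a task offline and removing delusions cheaply afterwards. Theorem 3.4 supports this in the ideal case. The environment enters only through its complexity *given* the pre-training data, and misleading data add only $K(n)=O(\log(n+2))$ to $k$.

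They also suggest installing delusions deliberately, as a tool for oversight. The theorem limits this for forecasts of the agent's own experience. Fix $M$, $\mu$ and $\varepsilon>0$. To hold the simulated agent's average expected delusion above $\varepsilon$ for $T$ rounds, the pre-training history must have length exponential in $T$.

## A Square-root bound proof

We first bound the average delusion of an increasing chain of predictors, each of which dominates the accumulated play of the chain so far. We then show that a universal predictor violating Theorem 3.4 would produce a chain violating this bound.

**Lemma A.1.** *Let $\varphi$ be a positive non-increasing function on $[0,g)$ with finitely many values. Put*
$$h(r)=\int_r^g\varphi,\qquad\rho(r)=\varphi(r)\int_0^r\frac{dr'}{h(r')}.$$
*For every $\varepsilon>0$, the set $\{\rho<\varepsilon\}$ has length at most $\varepsilon g$.*

*Proof.* Let $\tau=h/\varphi$ and $Y=h\int_0^r1/h$, so that $Y=\rho\tau$. On each interval where $\varphi$ is constant, we have $\tau'=-1$ and $Y'=1-\rho$, and $\rho$ is strictly increasing. At the jumps of $\varphi$, the function $Y$ is continuous and $\tau$ jumps upwards.

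Hence $V=\min(Y,\varepsilon\tau)$ has only upward jumps, and $V'\ge\mathbf 1\{\rho<\varepsilon\}-\varepsilon$ almost everywhere. Also $V(0)=0$ and $V(r)\le\varepsilon(g-r)$. Integrating and letting $r\to g$ gives the claim. ∎

**Lemma A.2.** *Let $F_1\le\dots\le F_N$ be semimeasures, positive on histories of length at most $2T$. Let $\nu_i$ be the law of the history under $\mu$ and a policy $\pi_i\ge(1-\gamma)\bar F_i$. Suppose that*
$$\frac1N\sum_{i'\le i}\nu_{i'}(y)\le CF_i(y)\qquad\text{for all }i\text{ and all }y\text{ of length }2T.$$
*Let $\bar\lambda_t$ be the average over $i$ of the expected round-$t$ delusion of $F_i$ under $\nu_i$. Then*
$$\sum_{t=1}^T\bar\lambda_t^{\,2}\le2\Big(\ln C+1+T\ln\tfrac1{1-\gamma}\Big).$$

*Proof.* Re-index the chain by $s\in(0,1)$, using member $\lceil Ns\rceil$ at time $s$. Discard histories containing an observation of $\mu$-probability zero. Every $\nu_s$ is positive on the remaining ones. Define
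$$G_s(x)=\int_0^s\nu_u(x)\,du,\qquad h_s(x)=\int_s^1\frac{\nu_u(x)}{F_u(x)}\,du,$$
and the potential
$$\Phi_l=\int_0^1\sum_{|x|=l}\nu_s(x)\ln h_s(x)\,ds.$$
Each $h_s(x)$ lies between two positive multiples of $1-s$, so $\Phi_l$ is finite.

*Endpoints.* Since $h_s(\varnothing)\ge1-s$, we have $\Phi_0\ge-1$. For $|y|=2T$, the hypothesis gives $G_u(y)\le CF_u(y)$. Hence $h_s(y)\le C\ln(G_1(y)/G_s(y))$. Substituting $r=G_s(y)/G_1(y)$ and using Jensen's inequality,
$$\Phi_{2T}\le\ln C+\int_0^1\ln\ln(1/r)\,dr\le\ln C.$$

*Action steps.* We have $\pi_u(a\mid x)\ge(1-\gamma)F_u(xa)/F_u(x)$. Thus $h_s(xa)\ge(1-\gamma)h_s(x)$, and
$$\Phi_{2t-1}\ge\Phi_{2t-2}+\ln(1-\gamma).$$

*Observation steps.* For $|x|=2t-1$,
$$\frac{h_s(xe)}{h_s(x)}\ge\int_s^1\frac{\nu_u(x)}{F_u(x)h_s(x)}\cdot\frac{\mu(e\mid x)}{\bar F_u(e\mid x)}\,du.\tag{1}$$
The first factor is a probability density in $u$. Take logarithms, apply Jensen's inequality, and average over $e\sim\mu(\cdot\mid x)$. Then multiply by $\nu_s(x)$, integrate over $s$, and exchange the two integrals. Writing $D_u(x)=D_{KL}(\mu(\cdot\mid x)\|\bar F_u(\cdot\mid x))$, we obtain
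$$\Phi_{2t}-\Phi_{2t-1}\ge\int_0^1\sum_{|x|=2t-1}\nu_u(x)\rho_u(x)D_u(x)\,du,\qquad\rho_u(x)=\frac1{F_u(x)}\int_0^u\frac{\nu_s(x)}{h_s(x)}\,ds.$$

For each $x$, apply Lemma A.1 in the variable $r=G_u(x)$, with $\varphi=1/F_u(x)$ and $g=G_1(x)$. Summing over $x$ shows that $\Pr(\rho<\varepsilon)\le\varepsilon$ under the probability law $\nu_u(x)\,du$ on pairs $(u,x)$. Under this law $\lambda=\min(1,D)$ has mean $\bar\lambda_t$, so
$$\mathbb E[\rho D]\ge\int_0^\infty\mathbb E[\lambda\mathbf 1\{\rho\ge\varepsilon\}]\,d\varepsilon\ge\int_0^{\bar\lambda_t}(\bar\lambda_t-\varepsilon)\,d\varepsilon=\frac{\bar\lambda_t^{\,2}}2.$$
Summing all the increments of $\Phi$ proves the lemma.

With unnormalised forecasts, (1) is an equality and $D_u$ is still non-negative, so the same proof applies. ∎

**Proof of Theorem 3.4.** Fix a computable sequence of rational semimeasures $M^{(s)}\uparrow M$.

*A search procedure.* The inputs are a prefix-free program $p$ for $n$, a history $z$ of $n$ rounds, a prefix-free program $q$ for $(\mu,w,\gamma)$ given $z$, and integers $j,d\ge1$. Put
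$$m=|p|+|q|+d,\qquad F^{(s)}(x)=2^{j-1}M^{(s)}(zx),$$
$$B=\|w\|_2\sqrt{2\Big((m+1)\ln2+1+T\ln\tfrac1{1-\gamma}\Big)}.$$

Wait for an approximation $F_0$ that is positive on all histories of length at most $2T$. Choose $N$ such that $1/N$ is below its minimum there, and set $G_0=0$. For $i=1,\dots,N$, search for a later approximation $F_i$ and a rational policy $b_i$ such that:

1. $G_{i-1}<2^mF_i$ on histories of length $2T$;
2. under the law $\nu_i$ generated by $\mu$ and $(1-\gamma)\bar F_i+\gamma b_i$, the expected $w$-weighted delusion of $F_i$ exceeds $B$.

Both conditions are semi-decidable. When the search succeeds, put $G_i=G_{i-1}+\nu_i/N$.

Let $G_{p,z,q,j,d}$ be the last $G_i$ produced, set to zero beyond length $2T$. It is an enumerable semimeasure, uniformly in the inputs. As usual, we trim the enumerations so that this also holds when $q$ is invalid; valid inputs are unaffected.

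*Domination.* For each program $p$ that outputs some $n$, let $S_p$ agree with $M$ on histories of length at most $2n$. For $z$ of $n$ rounds and non-empty $x$, set
$$S_p(zx)=\sum_{j:\,2^{-j}<M(z)}2^{-j-1}\sum_{q,d}\frac{2^{-|q|}}{d(d+1)}\,G_{p,z,q,j,d}(x).$$
By Kraft's inequality, the coefficients sum to at most $M(z)$. Hence $\sum_p2^{-|p|}S_p$ is an enumerable semimeasure, and $M$ dominates it with some constant $c_0>0$.

Fix $d$ with $2^dc_0>4d(d+1)$. This choice depends only on $M$. Take $p$ and $q$ shortest, so that $m=k+d$, and take the least $j$ with $2^{-j}<M(z)$. Then $F(x)=2^{j-1}M(zx)$ is a semimeasure, and $G_{p,z,q,j,d}<2^mF$ on histories of length $2T$.

*Conclusion.* Suppose the expected weighted delusion under $\pi$ exceeds $B$. Write $\pi=(1-\gamma)\bar F+\gamma b$ for a policy $b$. In each search, the pair $(F,b)$ satisfies both strict inequalities. By continuity, so does a late approximation of $F$ together with a rational policy near $b$. Thus all $N$ searches succeed.

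On histories of length $2T$ we then have $G_i\le2^mF_i+F_0\le2^{m+1}F_i$. Lemma A.2 and the Cauchy–Schwarz inequality give $\sum_tw_t\bar\lambda_t\le B$, which contradicts condition 2. The theorem follows with $c_M=(d+1)\ln2+1$. ∎

**Proof of Corollary 3.5.** Let $S_t=\sum_{i\le t}w_i^2$. After rescaling we may assume $0<S_\infty<1$. The non-terminating binary expansion of $S_\infty$ partitions $[0,S_\infty)$ into consecutive dyadic intervals $I_j$ of distinct lengths $2^{-j}$. Define
$$w^{(j)}_t=\big|I_j\cap[S_{t-1},S_t)\big|^{1/2}.$$

The right endpoint of $I_j$ is below $S_\infty$. So $w^{(j)}$ has finite support, and it can be computed, with a bound on its support, from a program for $w$ and $O(j)$ further bits. Moreover $\|w^{(j)}\|_2=2^{-j/2}$ and $w_t\le\sum_jw_t^{(j)}$. Theorem 3.4 gives
$$\mathbb E\sum_tw_t\lambda_t\le\sum_j2^{-j/2}\,O(\sqrt j)<\infty.$$
For the last claim, take $w_t=1/(\sqrt t\ln(t+1))$ and apply Kronecker's lemma. ∎

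## B Withholding and releasing mass

Both lower bounds use the following construction in the fair market.

A *site* is a history ending in an action, and its *level* is its number of actions. We grow a tree of sites together with a semimeasure $P$. Initially the tree consists of the site $0$, with $P(\varnothing)=P(0)=1$ and $P=0$ elsewhere. There are two operations.

- **Opening** a leaf $x$ adds the children $x10$ and $x00$. We set $P(x1)=P(x10)=P(x)/2$ and $P(x0)=P(x00)=P(x)/4$. The site $x$ is now *pending*.
- **Releasing** a pending site $x$ adds a third child $x0a$, with $a\in\{1,2\}$. We set $P(x0a)=P(x)/4$ and raise $P(x0)$ to $P(x)/2$.

A computable sequence of operations gives an enumerable semimeasure $P$. The value of $P$ at a site never changes once the site is in the tree.

Write $\nu^F$ for the law of the agent simulated by $F$ in the fair market. The two kinds of site behave as follows.

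| Site | Forecast $\bar P(1\mid x)$ | $\nu^P$-probabilities of $x10,\ x00,\ x0a$ |
|---|---|---|
| Pending | $2/3$ | $1/2,\ 1/2,\ 0$ |
| Released | $1/2$ | $1/2,\ 1/4,\ 1/4$ |

Each construction watches increasing approximations of a reference semimeasure $X$. At a release, it chooses the $a\in\{1,2\}$ with the smaller current value at $x0a$. For a site $x$ of the limit tree, define
$$\ell(x)=\max\{X(xea):xea\text{ is not in the limit tree}\}.$$
We use two facts.

**(L1)** $\sum_x\ell(x)\le1$. Indeed, the strings in these maxima form a prefix-free set.

**(L2)** If $x$ has been opened and $xea$ is currently missing from the tree, the current approximation of $X(xea)$ is at most $\ell(x)$. Indeed, a child that is added later is at that time no heavier than a sibling that is never added.

## C Sharpness proof

We prove Theorem 4.1. Truncating $w_t$ at one and perturbing it by at most $2^{-t}$, we may assume that $w_t\in(0,1]$ is rational. Partition the levels computably into consecutive blocks, each with $1\le\sum w_t^2\le2$.

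Fix a universal semimeasure $Q$, with rational approximations $Q^{(n)}$, as the reference. Choose positive integers $L,L'$ with $3/L+2L/L'<\delta/2$.

### C.1 The construction

*Modules.* Every leaf will lie at the first level of a block. *Attaching a module* to a leaf means opening it, and recursively opening all its descendants in that block. Sites later added to the module by releases are opened at once in the same way. A new module is *live*. Its *rank* is one plus the number of live modules above it.

*Loads.* We use a clock $s$. Let $\nu_s$ be the law of the path from the root to a leaf, with the transition probabilities in the table. The *load* of an opened site is
$$Z(x)=\frac1{P(x)}\int\nu_s(x)\,ds,$$
where the integral covers the clock time since $x$ was opened. Two rules apply.

1. A pending site at level $t$, in a live module of rank $j$, is released when its load reaches $2^{-j}w_t$.
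2. A live module of rank $j$ *dies* when the load of its root reaches $2^{-j}/4$. All existing modules below it die too. All sites in these modules are released, including those that the releases create.

*Running the clock.* An opened site is *light* if it and all its ancestors have load below $L$. Let $\ell_n(x)$ be the largest value of $Q^{(n)}$ on a currently missing child of $x$. Define
$$f=L'\,\nu_s\big(\text{the path meets a light }x\text{ with }Q^{(n)}(x)>L'P(x)\big)+\sum_{x\text{ light}}\nu_s(x)\frac{\ell_n(x)}{P(x)}.$$
At stage $n$, attach a module to every leaf, and then run the clock for as long as $f>2L$.

The total flow $\int\nu_s(x)\,ds$ through a site while it is light is at most $LP(x)$. The minimal sites with $Q>L'P$ have total $P$-mass at most $1/L'$. With (L1) and (L2), this gives $\int f\,ds\le2L$ over the whole construction. Hence **the total clock time is at most one**.

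Within a stage, only finitely many releases, deaths and losses of lightness are possible. Between these events, $f$ and all rates are constant and rational. Every stage therefore ends, and the construction is computable.

From now on, $P$ and $Z$ denote limit values. A module is *permanent* if it never dies.

### C.2 Every path meets a permanent module of each rank

A module that is live above a permanent one is itself permanent. So the permanent modules on an infinite path have ranks $1,2,\dots$ in order.

Suppose a path has only $j-1$ of them, all within its first $N$ levels. The next module on the path has rank $j$, and it must die through its own load. The first module attached to the path after this death again has rank $j$, and so on. These modules have disjoint lifetimes.

While one of them is live, its root $r$ has at most $N$ pending ancestors. Thus $\nu_s(r)/P(r)\le2^N$, and the module lives for clock time at least $2^{-j-2-N}$. This contradicts the bound on the total clock time.

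### C.3 Loads form a reflected random walk

For a child $y$ of $x$, let $J(y)$ be the total flow from $x$ into $y$, divided by $P(y)$. Then $Z(y)\le J(y)$, with equality if $y$ is in the same module as $x$. Writing $Z=Z(x)$, the table gives:

- If $x$ stays pending, then $J(x10)=Z$ and $J(x00)=2Z$.
- If $x$ was released at load $\theta$, then $J(x10)=Z$, $J(x00)=Z+\theta$ and $J(x0a)=Z-\theta$.

Condition the $\nu^P$-path on entering a given permanent module of rank $j$, and put $p=2^{-j}$. Generate its steps from independent variables $\xi_t$, equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. The value $0$ selects $x10$ and the value $1$ selects $x00$. The value $-1$ selects $x0a$ if it exists, and $x00$ otherwise.

At a released site, the increment $J-Z$ is $pw_t\xi_t$. At a pending site it lies in $[0,pw_t]$, so it is at most $pw_t\xi_t+2pw_t$. Let $S=\sum w_t\xi_t$ over the block, and let $W$ be the sum of $w_t$ over the pending sites visited. The root load is at most $p/4$ and the exit value of $J$ is non-negative. Therefore
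$$0\le\tfrac14+S+2W.$$

The variable $S$ is symmetric, with $\mathbb ES^2\ge\frac12$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\Pr(S\le-\frac12)\ge\frac1{24}$, and so $\Pr(W\ge\frac18)\ge\frac1{24}$. By Section C.2 and the conditional Borel–Cantelli lemma,
$$\sum_{t:\ x_t\text{ pending}}w_t=\infty\qquad\nu^P\text{-almost surely}.\tag{2}$$

Next we bound the loads. Each step in the module raises the second moment by at most $\frac32p^2w_t^2$. So the exit value satisfies $\mathbb EJ^2\le p^2/16+3p^2\le4p^2$. Increments at released sites have mean zero, so the expected total increment at the module's pending sites is at most $2p$.

Dead modules have no pending sites. Along the whole path, the expected total increment at pending sites is therefore at most $\sum_j2^{1-j}=2$. The load minus these accumulated increments is a supermartingale that starts at a value at most one. Optional stopping gives
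$$\nu^P(Z(x_t)\ge L\text{ for some }t)\le3/L.\tag{3}$$

Call a site *good* if $Q\le L'P$ at it and at all its ancestor sites, and the sum of $\ell/P$ over these sites is at most $L'$. Each stage ends with $f\le2L$, and each finite part of the tree is eventually constant. Pass to the limit in $n$ on the first $t$ levels, and then let $t\to\infty$. By Markov's inequality, the probability that all loads on the path are below $L$ but some site is not good is at most $2L/L'$. With (3),
$$\nu^P(\text{all sites on the path are good})>1-\delta/2.\tag{4}$$

### C.4 Making the predictor universal

Take a rational $\varepsilon>0$ with $\varepsilon L'\le1/12$. Let $M$ be the least non-negative solution of
$$M(x)=\max\Big\{P(x),\ \varepsilon Q(x),\ \sum_bM(xb)\Big\},$$
obtained by iteration from zero. It is lower semicomputable, and $\max(P,\varepsilon Q)\le M\le P+\varepsilon Q$. Thus $M/2$ is a universal semimeasure with the same normalised forecasts as $M$.

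We compare $\nu^P$ with $\nu^M$. Put $\zeta=M/P-1$ where $P>0$. Let $x$ be good and $v=xe$. At $x$, at $v$ and at the children of $x$ in the tree, we have $\zeta\le\varepsilon Q/P\le4\varepsilon L'\le1$. The defining equation then gives
$$\zeta(x)\le\tfrac12\big(\zeta(x0)+\zeta(x1)\big),\qquad M(v)=\sum_aM(va).$$
Consequently, summing over actions in the tree,
$$\zeta(v)=\sum_a\bar P(a\mid v)\zeta(va)+\omega(v),\qquad0\le\omega(v)\le8\varepsilon\ell(x)/P(x),$$
where $\omega(v)$ is the contribution of the missing actions.

The log-likelihood ratio of an action is
$$\ln\frac{\bar P(a\mid v)}{\bar M(a\mid v)}=\ln(1+\zeta(v))-\ln(1+\zeta(va)).$$
Let $\psi(\zeta)=\zeta-\ln(1+\zeta)$, which is convex and increasing on $[0,\infty)$. The mean of this log-ratio under $\bar P(\cdot\mid v)$ equals $\omega(v)+\mathbb E\psi(\zeta(va))-\psi(\zeta(v))$. Averaging over $e$ and using convexity, the KL divergence of one step from $x$ is at most
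$$8\varepsilon\ell(x)/P(x)+\mathbb E\,\psi(\zeta(\text{next site}))-\psi(\zeta(x)).$$

Stop both processes at the first site that is outside the tree or not good. The bounds telescope, and the very first action contributes at most $\varepsilon$. So the KL divergence of the stopped $\nu^P$ from the stopped $\nu^M$ is at most $13\varepsilon L'$ at every horizon. By Pinsker's inequality, the stopped laws are within $\delta/2$ in total variation once $\varepsilon$ is small.

By (2) and (4), with $\nu^M$-probability at least $1-\delta$, all sites on the path are good and the pending ones have infinite total weight. At a good pending site,
$$M(x1)\ge P(x)/2,\qquad M(x0)\le\big(\tfrac14+\varepsilon L'\big)P(x)\le P(x)/3.$$
Hence $\bar M(1\mid x)\ge3/5$, and the delusion there is at least $\frac12\ln\frac{25}{24}$. This proves Theorem 4.1. ∎

## D Non-convergence proof for mixtures

In a mixture, the other hypotheses may influence the actions forever, so the comparison in Section C.4 is not available. Instead we keep the posterior weight of $P$ from decaying under the true law $\nu=\nu^M$.

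### D.1 The construction

Fix a rational $c\in(0,1)$ and a computable sequence of rationals $1=b_0>b_1>\cdots$ with limit $b_\infty>0$. Use the operations of Appendix B with reference semimeasure $M$. The pending sites are arranged in *layers*, numbered from the top. Each stage has three steps.

1. Open every leaf. These sites form a new bottom layer.
2. Search for a later rational approximation $F$ of $M$ such that $F\ge cP$ for the current $P$.
3. For each layer $j$, compute
$$y_j=\sum_y\nu^F(y)\,\frac{P(y)}{F(y)},$$
summing over the children of its sites. If $y_j<b_j$ for some $j$, take the least such $j$ and release all layers numbered $j$ or higher.

Every path from the root to a leaf meets each current layer exactly once. Put $Y^F=P/F$, with value zero outside the tree, and write $Y=Y^M$ for the limit.

**Lemma D.1.** *Let $F\ge cP$ be a semimeasure. Along steps out of released sites, $Y^F$ is a $\nu^F$-submartingale bounded by $1/c$.*

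*Moreover, for all $\delta,\kappa>0$ there is $C=C(c,\delta,\kappa)$ with the following property. Start at a site $u$ of the tree. Outside an event of conditional probability $\delta$, every site $y$ of the tree that is reached by steps out of released sites with $Y^F\ge\kappa$ satisfies*
$$\frac{\nu^F(y)}{\nu^F(u)}\le C\,\frac{P(y)}{P(u)}.$$

*Proof.* Let $x$ be released and $v=xe$. By convexity of the reciprocal, the mean of $Y^F(v)$ over $e$ is at least $Y^F(x)$. The mean of $Y^F(va)$ over $a\sim\bar F(\cdot\mid v)$ is
$$Y^+(v):=\frac{P(v)}{\sum_aF(va)}\ge Y^F(v).$$
This proves the first claim. Telescoping second moments then gives $\mathbb E\sum(Y^F(va)-Y^+(v))^2\le c^{-2}$.

Put $\Delta=Y^F(va)/Y^+(v)-1$. These are martingale differences, and $1+\Delta=\bar P(a\mid v)/\bar F(a\mid v)$. While $Y^F(x)\ge\kappa$ we have $Y^+(v)\ge\kappa/2$, so $\mathbb E\sum\Delta^2\le4/(c\kappa)^2$ over such steps.

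If the step stays in the tree, then also $1+\Delta\ge c\kappa/4$. Hence $\ln(1+\Delta)\ge\Delta-C'\Delta^2$ for some $C'=C'(c,\kappa)$. By the maximal inequality for $\sum\Delta$ and Markov's inequality for $\sum\Delta^2$, with probability at least $1-\delta$ all partial products of $1+\Delta$ along the tree exceed a positive constant depending only on $c,\delta,\kappa$. Observations at released sites have probability $\frac12$ under both $P$ and $\nu^F$, so the second claim follows. ∎

**Lemma D.2.** *Suppose every search succeeds. Then for each $j$, layer $j$ is eventually permanent, and $\sum_{x\in\text{layer }j}\nu(x)Y(x)\ge b_\infty$.*

*Proof.* Since every search succeeds, $M\ge cP$. We use induction on $j$. Suppose the first $j-1$ layers are permanent. Let $U$ be the set of children of layer $j-1$, with $U=\{0\}$ if $j=1$. Then
$$\sum_{u\in U}\nu(u)Y(u)\ge b_{j-1}.\tag{5}$$
For $j=1$, the left side is $1/\sum_aM(a)\ge1$. For $j>1$, we pass to the limit in the tests of layer $j-1$. By (5) and Lemma D.1, it suffices to show that layer $j$ is released only finitely often.

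Suppose it is released infinitely often. Then every site at or below $U$ is eventually released, so $P$ defines a finite measure on the infinite paths through $U$. The minimum level of layer $j$ also tends to infinity. We show that $y_j>b_j$ at all late stages, which is a contradiction.

Fix $\delta>0$. Under $\nu$, Lemma D.1 and (5) show that $Y(x_t)$ converges to a limit $Y_\infty$ with mean at least $b_{j-1}$. Where $Y_\infty>0$, we also have $\inf_tY(x_t)>0$. So we can choose $\kappa\in(0,\delta)$ such that, for all large $N$,
$$\mathbb E_\nu[Y(x_N);\Gamma_N]>b_{j-1}-\delta,\qquad\Gamma_N=\Big\{\min_{t\le N}Y(x_t)\ge2\kappa\Big\}.\tag{6}$$
Let $C=C(c,\delta,\kappa)$.

Call a site $x_t$ of the limit tree, with $t\ge N$, *spoilt* if
$$Y(x_t)<Y(x_N)-\kappa\qquad\text{or}\qquad\sum_{i=N}^t\frac{\ell(x_i)}{P(x_i)}>\delta.$$
Under the measure $P$, the ratio $M/P\ge c$ is a supermartingale, so $Y$ converges almost everywhere. By (L1), the series $\sum\ell/P$ also converges almost everywhere. Hence the $P$-measure $\beta_N$ of the paths containing a spoilt site tends to zero. Fix $N$ beyond the levels of $U$ such that (6) holds and $2C\beta_N\le\delta\min_UP$.

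At all late stages, layer $j$ lies beyond level $N$, and (6) holds with $\nu^F$ in place of $\nu$. On $\Gamma_N$, follow the $\nu^F$-path towards a child of layer $j$. There are three cases.

- *It meets a spoilt site, possibly that child.* Before the first spoilt site, $Y^F\ge Y\ge\kappa$. The last step, out of a pending site, multiplies $\nu^F/P$ by at most two. By Lemma D.1, this case has probability at most $\delta+2C\beta_N/\min_UP\le2\delta$.
- *It leaves the current tree before meeting a spoilt site.* By (L2) and $F\ge cP$, the probability of leaving at $x$ is at most $8\ell(x)/(cP(x))$. This case therefore has probability at most $8\delta/c$.
- *It reaches an unspoilt child $y$ of layer $j$.* Then $Y^F(y)\ge Y(y)\ge Y(x_N)-\delta$.

Since $Y\le1/c$, we obtain
$$y_j\ge b_{j-1}-2\delta-\frac{2\delta+8\delta/c}{c}.$$
This exceeds $b_j$ when $\delta$ is small. ∎

### D.2 Proof of Theorem 4.2

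**(a)** Let $Q$ be a universal mixture, and let $\varepsilon\in(0,1)$ be rational with $26\varepsilon\le\delta$. Put $c=b_\infty=1-\varepsilon$. Build $P$ and $M=cP+\varepsilon Q$ together, using $F=cP+\varepsilon Q^{(n)}$ with the current $P$ at stage $n$. Every search succeeds at once, and $M$ is a universal mixture.

Consider the value of $cY$ where the path meets the permanent layer $j$, taken to be zero if it does not meet it. This value lies in $[0,1]$, and by Lemma D.2 its mean is at least $1-2\varepsilon$. So it is at least $12/13$ with probability at least $1-26\varepsilon$.

At such a site $x$, we have $\varepsilon Q(x)\le cP(x)/12$. Hence $M(x1)\ge cP(x)/2$ and $M(x0)\le cP(x)/3$, so $\bar M(1\mid x)\ge3/5$. By the reverse Fatou lemma, this happens for infinitely many $j$ with probability at least $1-\delta$.

**(b)** Let $M$ be any universal mixture, and take $b_\infty=1/2$. Running the construction with $c=2^{-i}$ gives a semimeasure $P_i$. It is enumerable uniformly in $i$, even if a search never ends. Since $M$ dominates $\sum_iP_i/(i(i+1))$, we have $M\ge2^{1-i}P_i$ for some $i$. Fix this $i$, and put $P=P_i$ and $c=2^{-i}$. Every search then succeeds.

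By Lemma D.2 and $Y\le1/c$, the path meets layer $j$ at a site with $Y\ge1/4$ with probability at least $c/4$. By the reverse Fatou lemma, it does so for infinitely many $j$ with probability at least $c/4$.

Because $M$ is a mixture, $M-c_1P$ is a semimeasure for some $c_1>0$. At each of these pending sites,
$$M(x)-M(x0)-M(x1)\ge\frac{c_1P(x)}4\ge\frac{c_1M(x)}{16}.$$
The claim follows with $\eta=\min(c/4,\,c_1/16)$. ∎
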